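# Minimax Rates for Doubly Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A doubly functional graphical model is determined by the precision matrix $\Theta(u)$ of $p$ Gaussian curves at each time $u$. We study uniform estimation of $\Theta(u)$ from $n$ subjects whose curves are each measured, with error, at $T\ge2$ random times. The main theorem of Qiao et al. (2020) concerns a surrogate for $\Theta$ when $T$ is bounded, and it deteriorates when $T$ is large. We obtain faster rates for $\Theta$ itself, for every $T$ and without conditions on eigenvalues or eigenfunctions. When the sparsity $s$, the matrix $\ell_1$ bound $K$ and $\log p$ grow no faster than a small power of $n$, we also prove matching lower bounds. For mean-square Lipschitz curves and $s$ non-zero entries per row, the minimax rate in operator norm is

$$sK\Big(\frac{\log p}{n}\Big)^{1/2}+s^{5/6}K^{3/2}\Big(\frac{\log p}{nT}\Big)^{1/3}+s^{5/6}K^{2}\{\log(nT)\}^{2/3}\Big(\frac{\log p}{nT^2}\Big)^{1/3}.\tag{1}$$

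In the matrix $\ell_1$ norm, the exponent $5/6$ becomes one. Discrete sampling therefore separates two norms that have the same minimax rate for static data.

*Some key words:* Functional precision matrix; Graphical model; Grothendieck inequality; Minimax lower bound; Phase transition; Sparsely sampled functional data.

## 1. INTRODUCTION

Estimation of a sparse precision matrix from fully observed Gaussian vectors is well understood. Suppose that each row has at most $s$ non-zero entries and $\ell_1$ norm at most $K$. Constrained $\ell_1$-minimization has error of order $sK^2(\log p/n)^{1/2}$ (Cai et al., 2011). For well-conditioned matrices, the minimax rate is $sK(\log p/n)^{1/2}$ in both the operator norm and the matrix $\ell_1$ norm (Cai et al., 2016).

Two extensions involve time. Dynamic graphical models let the graph change while whole vectors are observed (Zhou et al., 2010; Qiu et al., 2016). Functional graphical models attach one graph to a vector of curves (Qiao et al., 2019; Li et al., 2026). The doubly functional model of Qiao et al. (2020) combines the two. The data are noisy values of curves, different nodes are measured at different times, and the target is a precision matrix $\Theta(u)$ for each $u$.

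Theorem 1 of Qiao et al. (2020) bounds the uniform operator-norm error of an estimator built from predicted principal component scores. For a bounded number $T$ of measurements per curve, its target is the precision matrix of the predicted curves, which in general differs from $\Theta(u)$. For diverging $T$ its target is $\Theta(u)$, but the bound is never of smaller order than $n^{-1/14}$. The best later bound known to us follows by inserting the covariance estimator of Guo et al. (2025) into constrained $\ell_1$-minimization. It needs two bounded derivatives for all $p^2$ cross-covariance functions, whereas Qiao et al. (2020) assume this only for the $p$ marginal ones. Table 1 compares these results with ours.

Table 1: *Uniform operator-norm bounds for $s$ non-zero entries per row and $p\ge n\vee T$.*

| Result | Target | Setting | Bound |
|---|---|---|---|
| Qiao et al. (2020) | surrogate | bounded $T$ | $sK^2(\log p)^{1/2}n^{-c}$, $c<1/3$ |
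| Qiao et al. (2020) | $\Theta$ | times shared by subjects | at best $sK^2(\log p)^{1/2}(T^{-1/2}+T^3n^{-1/2})$ |
| From Guo et al. (2025) | $\Theta$ | smooth cross-covariances | $sK^2[(\log p/n)^{1/2}+\{\log p/(nT^2)\}^{1/3}]$ |
| Theorem 1(ii) | $\Theta$ | times shared by subjects | $sK^2\{(\log p/n)^{1/2}+(\log p)/T\}$ |
| Theorems 3 and 4 | $\Theta$ | independent times | (1), sharp |

We make three contributions. First, we estimate the true $\Theta(u)$ in both the sparse and the dense design, at faster rates than Qiao et al. (2020). Second, we find the minimax rate in the matrix $\ell_1$ norm for all their sparsity classes, and attain it in polynomial time. Third, and mainly, we find the minimax rate in operator norm under exact sparsity. Its sampling terms are sublinear in $s$, so it cannot be reached by the usual step of bounding the operator norm by the matrix $\ell_1$ norm.

## 2. METHODOLOGY

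### 2·1. *Notation*

We write $|x|$ for the Euclidean norm, and $|\cdot|_1$ and $|\cdot|_\infty$ for elementwise norms. For a matrix $A$, the operator norm is $\|A\|$, the Frobenius norm is $\|A\|_F$, and the largest absolute column sum is $\|A\|_1$. For symmetric $A$ we have $\|A\|\le\|A\|_1$. Let $\langle A,B\rangle=\mathrm{tr}(A^{\rm T}B)$, let $A\circ B$ be the elementwise product, and put $\|A\|_\square=\max\{x^{\rm T}Ay:x,y\in\{-1,1\}^p\}$. Moment norms are written $\|\cdot\|_{L_\lambda}$.

Constants $c,C$ may change from line to line. They depend only on $q$ and on the constants in Conditions 1 and 2 below.

### 2·2. *Model and parameter space*

Let $X=(X_1,\dots,X_p)^{\rm T}$ be a centred Gaussian process on $[0,1]$ with continuous paths. Put $\Sigma(u)=\mathrm{cov}\{X(u)\}$ and $\Theta(u)=\Sigma(u)^{-1}$. The edge set at time $u$ is $E(u)=\{(j,k):j\ne k,\ \Theta_{jk}(u)\neq0\}$. For independent copies $X_i$ of $X$, we observe the times $U_{ijt}$ and the values

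$$Y_{ijt}=X_{ij}(U_{ijt})+e_{ijt}\qquad(i\le n;\ j\le p;\ t\le T),$$

where $T\ge2$. If curves have unequal numbers of measurements, $T$ is the smallest number and the surplus is discarded. As in Qiao et al. (2020), we assume for some $0\le q<1$ that

$$\sup_u\|\Theta(u)\|_1<K,\qquad \sup_u\max_j\sum_k|\Theta_{jk}(u)|^q\le s.\tag{2}$$

For $q=0$ the sum counts non-zero entries.

Let $\alpha>0$ be the smoothness index in Condition 2. Put $a=\alpha/(2\alpha+1)$, $\Lambda=\log(npT)$ and $\ell=\log(nT)$, and define

$$r_0=\Big(\frac\Lambda n\Big)^{1/2},\qquad r_1=\Big(\frac{\Lambda}{nT}\Big)^{a},\qquad r_2=\ell^{1-a}\Big(\frac{\Lambda}{nT^2}\Big)^a.$$

Our three rates are $r=r_0+r_1+r_2$ and

$$r_K=Kr_0+K^{3/2}r_1+K^2r_2,\qquad R=sKr_0+s^{1/2+a}K^{3/2}r_1+s^{\theta}K^2r_2,\tag{3}$$

where $\theta=\max(1/2+a,\,1-a)=3/4+|a-1/4|$.

### 2·3. *Estimation*

Divide the subjects into three groups of nearly equal size. Every estimator is computed on a regular grid with mesh of order $(npT)^{-3/(\alpha\wedge1)}$, and takes elsewhere its value at the nearest grid point. Fix a grid point $u$.

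*Step 1.* We form statistics at several resolutions. Let $\beta=\lceil\alpha\rceil-1$ and $\pi(x)=(1,x,\dots,x^\beta)^{\rm T}1(|x|\le1)$. Let $\hat\Gamma_h$ be the average of $h^{-1}(\pi\pi^{\rm T})\{(U_{i1t}-u)/h\}$ over $t$ and over $i$ in the first group. Define

$$\kappa_h(v)=h^{-1}\pi(0)^{\rm T}\hat\Gamma_h^{-1}\pi\{(v-u)/h\},$$

with $\kappa_h=0$ if $\hat\Gamma_h$ is singular.

Given $h_0\le1$ and $d\ge1$, let $h_l=2^{-l}h_0$. Let $M$ be the largest integer with $h_M\ge\{d\Lambda/(nT)\}^{1/(2\alpha+1)}$. Levels $l,m$ always lie in $\{0,\dots,M\}$. Put $\omega_0=\kappa_{h_0}$ and $\omega_l=\kappa_{h_l}-\kappa_{h_{l-1}}$. Let $Z_{ijl}$ and $Z'_{ijl}$ be the averages of $\omega_l(U_{ijt})Y_{ijt}$ over $t\le T/2$ and over $t>T/2$. Collect them in $p$-vectors $Z_{il}$ and $Z'_{il}$.

*Step 2.* We construct a first estimator from the second group, with $h_0=d=1$. Let $J$ be the largest integer with $2^{(2\alpha+1)J}\le nT^2\ell/\Lambda$, and put

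$$\zeta_{ijk}=\sum_{l+m\le J}Z_{ijl}Z'_{ikm}.\tag{4}$$

Split the group into $\lceil C\Lambda\rceil$ nearly equal blocks, and let $\hat\Sigma_{jk}$ be the median of the block means of $\zeta_{ijk}$. Let $\check\Theta$ minimize $|\Theta'|_1$ subject to $|\hat\Sigma\Theta'-I|_\infty\le CKr$, with $\check\Theta=0$ if this is infeasible. Symmetrize it by keeping whichever of $\check\Theta_{jk}$ and $\check\Theta_{kj}$ has smaller modulus. The result is $\hat\Theta^{(1)}$.

*Step 3.* We correct this estimator using the third group, with $h_0=K^{-1/(2\alpha)}$. Write $\mathrm{ave}$ for the average over that group. For a matrix $A$ and $0\le z\le2M$, define

$$\hat G_z=\sum_{l+m=z}A^{\rm T}\,\mathrm{ave}(Z_{il}Z_{im}'^{\rm T})\,A,\qquad \rho_z=K\ell2^{-\alpha z},\qquad \delta_z=\frac{K^22^{z/2}}{Th_0}\Big(\frac{\ell\Lambda}{n}\Big)^{1/2}.$$

The quantities $\rho_z$ and $\delta_z$ measure signal and noise at level $z$. With $x_z=\rho_z/\delta_z$, substitution gives

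$$\rho_z=K^2r_2x_z^{2a},\qquad\delta_z=K^2r_2x_z^{2a-1},\qquad x_{z+1}=2^{-\alpha-1/2}x_z.\tag{5}$$

Take $d=1$ and $A=\check\Theta$. Form the symmetric part of $A+A^{\rm T}-\sum_{z:x_z\ge1}\hat G_z$, and set to zero the entries of modulus at most $\tau=Cr_K$. The result is $\hat\Theta^{(2)}$, and its off-diagonal support is $\hat E(u)$.

*Step 4.* For $q=0$ we also use levels at which single entries cannot be resolved. Recompute $\hat G_z$ with $d=s$ and $A=\hat\Theta^{(1)}$.

A *pattern* is a non-zero $p\times p$ matrix $W$ with entries in $\{0,\pm1\}$ and at most $2s$ non-zero entries in each row and column. Its *type* $(p_1,p_2)$ lists the numbers of its non-zero rows and columns, ordered so that $p_1\le p_2$. Put

$$N_0=2sp_1,\qquad\mu(W)=p_1^{3/4}p_2^{1/4},\qquad \|H\|_*=\max_W\|W\circ H\|.$$

Then $p_2\le|W|_1\le N_0\le2s\mu(W)$. For each type and each integer $N\geq1$, Lemma 5 supplies a fixed family of at most $e^{4N\Lambda}$ patterns of that type. It approximates every pattern of the type to within $4N_0(p_2/N)^{1/2}$ in $\|\cdot\|_\square$.

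Set $W_z=W$ if $x_z\ge s^{1/2}$, and $W_z=0$ if $x_z<s^{-1/2}$. Otherwise let $W_z$ be the approximant of $W$ for $N=\lceil x_z(N_0p_2)^{1/2}\rceil$. Choose

$$\tilde G\in\arg\min_{G'}\ \max_W\ \Big|\sum_z\langle\hat G_z,W_z\rangle-\langle G',W\rangle\Big|\Big/\mu(W).\tag{6}$$

Finally, let $\hat\Theta^{(3)}$ minimize $\|2A-\tilde G-\Theta'\|_*$ over symmetric $\Theta'$ with at most $s$ non-zero entries per row.

### 2·4. *Relationship to relevant work*

Truncation by $l+m$ in (4) is the hyperbolic cross of Smolyak (1963). Cai & Yuan (2010) showed that smooth paths allow nearly univariate rates for covariance estimation. Belhakem (2026) uses a Haar hyperbolic cross under a mean-square Hölder condition, and obtains Hilbert–Schmidt bounds that match up to a logarithm. For general bivariate classes, see Zhang & Wang (2016), Guo et al. (2025) and Yan & Yao (2026). These rates concern covariance functions, and do not determine how the risk for $\Theta$ depends on $s$ and $K$.

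Step 2 combines the hyperbolic cross with the median of means (Nemirovsky & Yudin, 1983) and the program of Cai et al. (2011). The correction in Step 3 has the form used by Janková & van de Geer (2015). Step 4 draws on Maurey's sampling argument (Pisier, 1981), the use of Grothendieck's inequality for max-norm classes (Srebro & Shraibman, 2005), and minimum distance estimation (Yatracos, 1985). Lemma 7 is a dyadic discrepancy argument of the kind in Bilu & Linial (2006).

Lower bounds based on random non-negative sparse perturbations are due to Cai & Zhou (2012) and Cai et al. (2016). Our graphs are random lifts in the sense of Amit & Linial (2002). To our knowledge, the minimax rates in Section 3, the estimator in Step 4 and the processes used for the lower bounds are new.

## 3. THEORY

We use three conditions.

*Condition 1.* The $U_{ijt}$ are independent, with a common unknown density $f$ that is bounded above and away from zero on $[0,1]$. The $e_{ijt}$ are independent and identically distributed, with mean zero and variance $\sigma^2<\infty$. Curves, times and errors are mutually independent.

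*Condition 2.* For a constant $L\ge2$, each $X_j$ has $\beta=\lceil\alpha\rceil-1$ mean-square derivatives, with

$$\|X_j^{(k)}(u)\|_{L_2}\le L\quad(0\le k\le\beta),\qquad\|X_j^{(\beta)}(u)-X_j^{(\beta)}(v)\|_{L_2}\le L|u-v|^{\alpha-\beta}.$$

Condition 2 restricts only the marginal laws. Conditions 3 and 6 of Qiao et al. (2020) imply it with $\alpha=1$. The former bounds the variances. The latter bounds the mixed derivative of the covariance function of $X_j$, whose integral over $[u,v]^2$ is $E\{X_j(u)-X_j(v)\}^2$. Let $\mathcal F_q$ be the class of centred Gaussian laws satisfying (2) and Condition 2.

*Condition 3.* The errors are $N(0,\sigma^2)$ with $\sigma>0$. Moreover $p\ge n\vee T$, $K\ge1$, $s\ge2K^q$ and $sK\log p\le n^\gamma$, where $\gamma>0$ is a sufficiently small constant depending only on $\alpha$ and $q$.

The inequality $s\ge2K^q$ says that one diagonal entry cannot exhaust the sparsity budget. Our first theorem does not need Condition 3. In the upper bounds, the tuning constants of Section 2·3 are taken sufficiently large.

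**THEOREM 1.** *Suppose that Condition 1 holds and $\Lambda\le cn$ for a sufficiently small $c$.*

*(i) For every law in $\mathcal F_q$, with probability at least $1-(np)^{-1}$,*

$$\sup_u\|\hat\Theta^{(1)}(u)-\Theta(u)\|\le\sup_u\|\hat\Theta^{(1)}(u)-\Theta(u)\|_1\le Cs(K^2r)^{1-q}.$$

*(ii) Suppose instead that the times $U_{ijt}=U_{jt}$ are drawn once and shared by all subjects. Replace (4) by $Y_{ijt}Y_{ikt'}$, where $U_{jt}$ and $U_{kt'}$ are the times nearest to $u$ among $t\le T/2$ and $t'>T/2$. Then (i) holds with $r$ replaced throughout by $r_0+(\Lambda/T)^{\alpha\wedge1}$.*

**THEOREM 2.** *Suppose that Conditions 1 and 3 hold and $n$ is large. For every law in $\mathcal F_q$, with probability at least $1-(np)^{-1}$,*

$$\sup_u\|\hat\Theta^{(2)}(u)-\Theta(u)\|_1\le Cs\,r_K^{1-q}.$$

*On the same event, for all $u$, $\hat E(u)$ is contained in $E(u)$ and contains every edge with $|\Theta_{jk}(u)|>2\tau$.*

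**THEOREM 3.** *Suppose that Conditions 1 and 3 hold, $n$ is large and $\alpha\ne1/2$. For every law in $\mathcal F_0$, with probability at least $1-(np)^{-1}$,*

$$\sup_u\|\hat\Theta^{(3)}(u)-\Theta(u)\|\le CR.$$

*For $\alpha=1/2$, the same holds with the last term of $R$ multiplied by $\log(2s)$.*

**THEOREM 4.** *Suppose that Conditions 1 and 3 hold and $n$ is large. Let $u_0=1/2$. With infima over all estimators,*

$$\text{(i)}\quad\inf_{\hat\Theta}\sup_{\mathcal F_q}\mathrm{pr}\{\|\hat\Theta(u_0)-\Theta(u_0)\|_1\ge cs\,r_K^{1-q}\}\ge\tfrac14,$$

$$\text{(ii)}\quad\inf_{\hat\Theta}\sup_{\mathcal F_0}\mathrm{pr}\{\|\hat\Theta(u_0)-\Theta(u_0)\|\ge cR\}\ge\tfrac14.$$

We make four remarks. First, Theorems 3 and 4 with $\alpha=1$ give (1), including its logarithmic factors. The dominant term changes at $T\asymp K^{3/2}(\log n)^2$ and again at $T\asymp K^{3/2}\{n/(s\log p)\}^{1/2}$. Beyond the second point the rate is that of fully observed data. A denser graph thus reaches its fully observed rate with fewer measurements per curve.

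Second, the exponent of $s$ is below one because smoothing biases are themselves covariances. They cannot all take their largest values along an arbitrary sparse graph. For the last term of $R$, the lower bound comes from a sparse random graph when $\alpha>1/2$ and from a complete bipartite graph when $\alpha<1/2$. This explains the two branches of $\theta$.

Third, for Gaussian curves with bounded variances, the smoothness assumption of Guo et al. (2025) implies Condition 2 with $\alpha=1$. Even under their stronger assumption, (1) improves the third row of Table 1 for bounded $T$ once $s/(\log n)^4\to\infty$, and it gains a factor $K$ for large $T$. In other ranges that row can be smaller than (1). Theorem 4 shows that such a gain is impossible over $\mathcal F_0$.

Fourth, the results have limits. The operator-norm bounds differ by a factor of at most $\log(2s)$ at $\alpha=1/2$, and we have not determined the operator-norm minimax rate for $q>0$. The lower bounds refer to $\mathcal F_q$, which carries no eigenfunction conditions. We have not optimized $\gamma$, and the estimators use the class parameters. Steps 1–3 take polynomial time, but Step 4 does not.

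## A. TECHNICAL PROOFS

### A·1. *Conventions and standard inequalities*

"With high probability" means outside an event of probability $e^{-C_1\Lambda}$, where $C_1$ can be made as large as needed by enlarging other constants. There are at most $e^{C\Lambda}$ combinations of grid points, levels and triples of nodes, so such statements hold for all of them simultaneously. Note that $M+1\le C\ell$.

Under Condition 3, $P$ denotes a quantity $Cn^{C'\gamma}$ that may change from line to line, with $C'$ depending only on $\alpha$. Fixed powers of $s,K,\ell,\Lambda$ are at most $P$, and $r\le Pn^{-a}$. Since $P$ is used finitely often, we can fix $\gamma<1/16$ so that $Pn^{-a(1-q)}\to0$ and $Pn^{-1/(2\alpha+1)}\to0$ at every use.

We use three published inequalities.

*Bernstein's inequality* (Boucheron et al., 2013, Theorem 2.10). If the $\xi_i$ are independent and $\sum E|\xi_i|^k\le k!\,vb^{k-2}/2$ for all integers $k\ge2$, then $|\sum(\xi_i-E\xi_i)|\le(2vy)^{1/2}+by$ with probability at least $1-2e^{-y}$.

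*Rosenthal's inequality* (Pinelis, 1994). For independent centred variables and $\lambda\ge2$, $\|\sum\xi_i\|_{L_\lambda}\le C(\lambda^{1/2}\|\sum\xi_i\|_{L_2}+\lambda\|\max_i|\xi_i|\|_{L_\lambda})$. Take $\lambda=C_1\Lambda$ and apply Markov's inequality. For independent copies of a variable $\xi$, with high probability,

$$|\mathrm{ave}(\xi_i)-E\xi|\le C(r_0\|\xi\|_{L_2}+r_0^2\|\xi\|_{L_\lambda}).\tag{A1}$$

*Grothendieck's inequality* (Pisier, 2012). For vectors $\xi_j,\eta_k$ in a real Hilbert space,

$$\Big|\sum_{j,k} H_{jk}\langle\xi_j,\eta_k\rangle\Big|\le2\|H\|_\square\max_j\|\xi_j\|\max_k\|\eta_k\|.$$

Condition 2 gives $|\Sigma(u)-\Sigma(v)|_\infty\le C|u-v|^{\alpha\wedge1}$. Also $\|\Theta(u)-\Theta(v)\|_1\le K^2p|\Sigma(u)-\Sigma(v)|_\infty$. Passing to the nearest grid point thus changes $\Sigma$, and under Condition 3 also $\Theta$, by at most $Cr_0$ in these norms. It suffices to work at a grid point $u$, which we suppress.

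### A·2. *Proof of Theorem 1*

**LEMMA 1.** *With high probability, every bandwidth $h$ in use satisfies $|\kappa_h|\le C/h$ and $\|\int\kappa_hX_jf-X_j(u)\|_{L_2}\le Ch^\alpha$ for all $j$. The norm is conditional on the first group.*

*Proof.* The matrix $\Gamma_h=E\hat\Gamma_h=\int(\pi\pi^{\rm T})(x)f(u+hx)\,dx$ has eigenvalues in $[c,C]$, because the effective domain of integration contains $[0,1/2]$ or $[-1/2,0]$. Every bandwidth satisfies $\Lambda/(nTh)\le r_1^2\le h^{2\alpha}$. Bernstein's inequality gives $\|\hat\Gamma_h-\Gamma_h\|\le Cr_1$. Hence $\|\hat\Gamma_h^{-1}\|\le C$, which proves the first claim.

For $|v-u|\le h$, Taylor's formula gives $X_j(v)=\pi\{(v-u)/h\}^{\rm T}\xi$ up to a remainder of $L_2$ norm at most $Ch^\alpha$. Here $\pi(0)^{\rm T}\xi=X_j(u)$ and $E|\xi|^2\le C$. The polynomial part integrates against $\kappa_hf$ to $\pi(0)^{\rm T}\hat\Gamma_h^{-1}\Gamma_h\xi$. This differs from $X_j(u)$ by at most $Cr_1\le Ch^\alpha$ in $L_2$. □

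From now on we condition on the first group and assume this event. Put

$$D_{il}=E(Z_{il}\mid X_i),\qquad\varepsilon_{il}=Z_{il}-D_{il},\qquad\varepsilon'_{il}=Z'_{il}-D_{il},$$

and let $\nu_l=(Th_l)^{-1/2}$ and $B_{ij}=1+\sup_v|X_{ij}(v)|$. The $D_{ijl}$ are Gaussian, and Lemma 1 gives

$$\|D_{ijl}\|_{L_2}\le Ch_l^\alpha\quad(l\ge1),\qquad\Big\|X_{ij}(u)-\sum_{l\le m}D_{ijl}\Big\|_{L_2}\le Ch_m^\alpha.\tag{A2}$$

Given $X_i$, the $2p$ arrays $(\varepsilon_{ijl})_l$ and $(\varepsilon'_{ijl})_l$ are independent and centred.

**LEMMA 2.** *Let $g=\sum_lc_l\omega_l$ and $\lambda\ge2$. Then $\|B_{ij}\|_{L_\lambda}\le C\lambda^{1/2}$ and*

$$\int g^2\le C\sum_l\frac{c_l^2}{h_l},\qquad E\Big\{\Big(\sum_lc_l\varepsilon_{ijl}\Big)^2\Bigm| X_i\Big\}\le CB_{ij}^2\sum_lc_l^2\nu_l^2.\tag{A3}$$

*If the errors are Gaussian, then for integers $k\ge2$,*

$$E\{|g(U_{ijt})Y_{ijt}|^k\mid X_i\}\le k!(CB_{ij})^k\sup|g|^{k-2}\int g^2,\tag{A4}$$

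$$E(\varepsilon_{ijl}^4\mid X_i)\le CB_{ij}^4\nu_l^4(1+\nu_l^2),\qquad\|\varepsilon_{ijl}\|_{L_\lambda}\le C\lambda^{3/2}\nu_l(1+\nu_l).\tag{A5}$$

*The same bounds hold for $\varepsilon'$.*

*Proof.* The bound on $B_{ij}$ follows from Condition 2, Dudley's entropy bound and Gaussian concentration. Lemma 1 and the supports of the kernels give

$$\int|\omega_l\omega_m|\le C/(h_l\vee h_m)=C2^{-|l-m|/2}(h_lh_m)^{-1/2}.$$

The matrix $(2^{-|l-m|/2})$ has bounded row sums, so the first part of (A3) follows. The second part and (A4) follow from $|Y_{ijt}|\le B_{ij}+|e_{ijt}|$ and the bound on $f$. For (A5), use (A4) with $g=\omega_l$. Expanding the fourth power gives the first bound, and integrating the conditional Bernstein tail gives the second. □

**LEMMA 3.** *In both designs of Theorem 1, with high probability $\sup_u|\hat\Sigma(u)-\Sigma(u)|_\infty\le Cr$.*

*Proof.* Consider design (i). Since $h_0=1$, we have $\|D_{ijl}\|_{L_2}\le C2^{-\alpha l}$ for all $l$. By (A2),

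$$|E\zeta_{ijk}-\Sigma_{jk}|\le C2^{-\alpha M}+C\ell\sum_{z>J}2^{-\alpha z}\le C(r_1+r_2).$$

Substitute $Z=D+\varepsilon$ and $Z'=D+\varepsilon'$ in (4). The terms $DD$ have total $L_2$ norm at most $C$. By (A3), the mixed terms have total $L_2$ norm at most $C\sum_{l,m}\nu_l2^{-\alpha m}\le C\nu_M$. Applying (A3) first to $\varepsilon$ and then to $\varepsilon'$ bounds the second moment of the remaining sum by

$$C\sum_{l+m\le J}\nu_l^2\nu_m^2\le C\ell2^J/T^2.$$

The choices of $M$ and $J$ now give $r_0^2\,\mathrm{var}(\zeta_{ijk})\le Cr^2$. By Chebyshev's inequality, each block mean is within $Cr$ of $E\zeta_{ijk}$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $Cr$ with high probability.

In design (ii), the nearest times lie within $C\Lambda/T$ of $u$ with high probability. Given the times, the bias is at most $C(\Lambda/T)^{\alpha\wedge1}$ and the variance is bounded. The same argument applies. □

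*Proof of Theorem 1.* We follow Cai et al. (2011). Let $\eta=Cr$ dominate the bound in Lemma 3, and let the constraint level be $K\eta$. The program separates by columns and $\Theta$ is feasible. Each column of $\check\Theta$ therefore has $\ell_1$ norm at most that of the corresponding column of $\Theta$. Consequently

$$|\Sigma(\check\Theta-\Theta)|_\infty\le2K\eta,\qquad|\check\Theta-\Theta|_\infty\le\eta_1:=2K^2\eta.\tag{A6}$$

Let $x$ be a column of $\check\Theta$ or $\hat\Theta^{(1)}$, and let $y$ be the corresponding column of $\Theta$. In both cases $|x|_1\le|y|_1$ and $|x-y|_\infty\le\eta_1$. For $S=\{k:|y_k|>\eta_1\}$, (2) gives $|S|\le s\eta_1^{-q}$ and $|y_{S^c}|_1\le s\eta_1^{1-q}$. Also $|x_{S^c}|_1\le|y_{S^c}|_1+\eta_1|S|$. Thus $|x-y|_1\le4s\eta_1^{1-q}$. □

### A·3. *Proofs of Theorems 2 and 3*

Condition also on the second group, and assume the event just used. We treat Step 3, where $d=1$, and Step 4, where $d=s$, together. In both, $\|A\|_1\le K$ and

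$$|(A-\Theta)^{\rm T}\Sigma(A-\Theta)|_\infty\le Kr/d.\tag{A7}$$

Indeed, in Step 3 the left side is at most $CKr\|A-\Theta\|_1\le Pn^{-a(1-q)}Kr$ by (A6). In Step 4 it is at most $L^2\|A-\Theta\|_1^2\le Pr^2$.

A tilde on $X$, $D$ or $\varepsilon$ denotes multiplication by $A^{\rm T}$. Put

$$G_z=E\hat G_z=\sum_{l+m=z}E(\tilde D_{il}\tilde D_{im}^{\rm T}),\qquad G=\sum_zG_z.$$

**LEMMA 4.** *We have $\|\tilde D_{ijl}\|_{L_2}\le CK^{1/2}2^{-\alpha l}$, and $|\langle G_z,H\rangle|\le C\rho_z\|H\|_\square$ for every matrix $H$. Moreover, $|A+A^{\rm T}-G-\Theta|_\infty\le Cr_K$ in Step 3, and $\|2A-G-\Theta\|_*\le CR$ in Step 4.*

*Proof.* Write $\tilde X=A^{\rm T}X_i(u)$. The vector $\Theta X_i(u)$ has covariance $\Theta$, and $\|\Theta\|\le K$. By (A7), every $x$ with at most $2d$ non-zero entries satisfies

$$\|x^{\rm T}\tilde X\|_{L_2}\le K^{1/2}|x|+(Kr/d)^{1/2}|x|_1\le CK^{1/2}|x|.\tag{A8}$$

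Since $Kh_l^\alpha=K^{1/2}2^{-\alpha l}$, the first claim follows from (A2) and (A8). The second follows by applying Grothendieck's inequality to each of the at most $C\ell$ summands of $G_z$.

Let $\xi=\tilde X-\sum_l\tilde D_{il}$. By (A2), $\|\xi_j\|_{L_2}\le\eta_2:=CKd^ar_1$. Expanding gives

$$A+A^{\rm T}-G-\Theta=E(\xi\tilde X^{\rm T}+\tilde X\xi^{\rm T}-\xi\xi^{\rm T})-(A-\Theta)^{\rm T}\Sigma(A-\Theta).$$

In Step 3 its entries are at most $CK^{1/2}\eta_2+\eta_2^2+Kr\le Cr_K$ in modulus.

In Step 4, take a pattern $W$ and unit vectors $x,y$. By (A8) and the Cauchy–Schwarz inequality,

$$\Big|\sum_jx_jE\Big(\xi_j\sum_kW_{jk}y_k\tilde X_k\Big)\Big|\le CK^{1/2}\eta_2\sum_j|x_j|\Big(\sum_kW_{jk}^2y_k^2\Big)^{1/2}\le C(sK)^{1/2}\eta_2.$$

So the two cross terms have $\|\cdot\|_*$ norm at most $Cs^{1/2+a}K^{3/2}r_1$. Because $\|H\|_*\le2s|H|_\infty$, the other terms contribute at most $2s\eta_2^2+2Kr\le CR$. □

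**LEMMA 5.** *The approximating families used in Step 4 exist.*

*Proof.* Sample $N$ non-zero entries of $W$, uniformly and with replacement. Let $\bar W$ be $|W|_1/N$ times the sum of the corresponding signed single-entry matrices. For sign vectors $x,y$, the variable $x^{\rm T}\bar Wy$ is an average of $N$ independent variables bounded by $N_0$, with mean $x^{\rm T}Wy$. By Hoeffding's inequality, it exceeds its mean by more than $2N_0(p_2/N)^{1/2}$ with probability at most $e^{-2p_2}$.

At most $4^{p_2}$ choices of signs matter, and $4<e^2$. Hence some realization has $\|\bar W-W\|_\square\le2N_0(p_2/N)^{1/2}$. Assign such a realization to each $W$ of the given type. At most $p^2(2p^2)^N\le e^{4N\Lambda}$ different realizations occur. For each of them keep one pattern to which it was assigned. The triangle inequality completes the proof. □

The approximants are themselves patterns, so their squared Frobenius norms are at most $N_0$. The next lemma relies on this.

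**LEMMA 6.** *With high probability, $\hat G_z-G_z=H_z+H_z'$, where:*

*(i) $\sum_z|H_z'|_\infty\le C(Kr_0+d^{a-1/2}K^{3/2}r_1)$;*

*(ii) $|H_z|_\infty\le C\delta_z$ whenever $x_z\ge d^{-1/2}$;*

*(iii) in Step 4, $|\langle H_z,W_z\rangle|\le C\delta_z(N_0N)^{1/2}$ for all patterns $W$ whenever $s^{-1/2}\le x_z<s^{1/2}$.*

*Proof.* Put $H_z=\sum_{l+m=z}\mathrm{ave}(\tilde\varepsilon_{il}\tilde\varepsilon_{im}'^{\rm T})$. For $l+m=z$, the product $\bar\nu=\nu_l\nu_m$ depends only on $z$, and $\delta_z=K^2\bar\nu(\ell\Lambda/n)^{1/2}$. The definition of $M$ and (5) give

$$\nu_l\le n^{1/2-a}\ \text{ for all }l,\qquad\bar\nu\le Pn^{1/2-a}\ \text{ if }x_z\ge d^{-1/2}.\tag{A9}$$

The matrix $H'_z$ consists of centred averages of products $\tilde D_{ijl}\tilde D_{ikm}$ and $\tilde\varepsilon_{ijl}\tilde D_{ikm}$, and of the analogous products with $\tilde\varepsilon'$. By Lemmas 2 and 4, their $L_2$ norms are at most $CK2^{-\alpha(l+m)}$ and $CK^{3/2}\nu_l2^{-\alpha m}$. By (A5) and (A9), their $L_\lambda$ norms are at most $Pn^{1/2-a}$ times these bounds. The first term of (A1) therefore dominates. Summing over $l,m$ and using $\nu_Mr_0\le d^{a-1/2}r_1$ proves (i).

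For (ii) and (iii), we first show that with high probability

$$B_{ij}\le P,\qquad|\varepsilon'_{ikm}|\le P\nu_m(1+\nu_m),\qquad|\mathrm{ave}(B_{ij}^2\varepsilon'_{ikm}\varepsilon'_{ik'm})|\le\nu_m^2\{C1(k=k')+Pn^{-a}\}.\tag{A10}$$

The first two bounds follow from Lemma 2 and Markov's inequality. In the third, the mean is zero for $k\ne k'$ and at most $C\nu_m^2$ otherwise. By (A5), the summand has $L_2$ norm at most $C\nu_m^2(1+\nu_m)$ and $L_\lambda$ norm at most $P\nu_m^2(1+\nu_m)^2$. Now (A1) and (A9) give the claim.

Condition on the curves and on all measurements with $t>T/2$, and assume (A10). Let $W$ be either a matrix with one entry equal to one and all others zero, in which case put $N_0=N=1$, or a member of an approximating family in Step 4. The matrix $\Xi=AWA^{\rm T}$ satisfies

$$\|\Xi\|_F^2\le K^4N_0,\qquad|\Xi|_1\le K^2N_0,\qquad\max_j\sum_k|\Xi_{jk}|\le2sK^2.$$

For a single entry this follows from $|\Xi|_1\le K^2$. In Step 4 it follows from the symmetry of $A$ and $\|A\|\le\|A\|_1\le K$.

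Put $c_{ijl}=\sum_k\Xi_{jk}\varepsilon'_{ik,z-l}$ and $g_{ij}=\sum_lc_{ijl}\omega_l$. Then $\langle H_z,W\rangle$ is a sum over $i$, $j$ and $t\le T/2$ of the conditionally independent variables $g_{ij}(U_{ijt})Y_{ijt}$, centred and multiplied by a weight of order $(nT)^{-1}$. By (A3), (A4), (A9) and (A10), Bernstein's inequality applies with

$$v\le\frac Cn\sum_{l,j}\nu_l^2\,\mathrm{ave}(B_{ij}^2c_{ijl}^2)\le\frac{C\ell\bar\nu^2}{n}\Big\{\|\Xi\|_F^2+Pn^{-a}\sum_j\Big(\sum_k|\Xi_{jk}|\Big)^2\Big\}\le\frac{C\delta_z^2N_0}{\Lambda},$$

$$b\le\frac Pn\max_{l+m=z}\nu_l^2\nu_m(1+\nu_m)\le Pn^{-a}\delta_z.$$

Hence, outside an event of probability $2e^{-C_1N\Lambda}$,

$$|\langle H_z,W\rangle|\le C\delta_z\{(N_0N)^{1/2}+Pn^{-a}N\}.$$

Since $N\le2s^{1/2}N_0$, the second term is absorbed by the first. A union bound over entries, types and the families of Lemma 5 proves (ii) and (iii). □

*Proof of Theorem 2.* By Lemmas 4 and 6 and the geometric sums in (5), the elementwise error before thresholding is at most

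$$Cr_K+C\sum_{x_z\ge1}\delta_z+C\sum_{x_z<1}\rho_z\le Cr_K.$$

This holds uniformly in $u$. Take $\tau$ to be at least twice this bound. Then

$$|\hat\Theta^{(2)}_{jk}-\Theta_{jk}|\le\min(|\Theta_{jk}|,3\tau/2)\le|\Theta_{jk}|^q(3\tau/2)^{1-q}.$$

Both assertions follow. □

**LEMMA 7.** *Let $H$ have non-negative entries. Suppose that, for all index sets $V_1,V_2$, its sum over $V_1\times V_2$ is at most $\rho(|V_1|\wedge|V_2|)^{3/4}(|V_1|\vee|V_2|)^{1/4}$. Then $\|H\|\le C\rho$.*

*Proof.* Let $x,y$ be non-negative unit vectors. Sort the coordinates of each in decreasing order, and group them into successive blocks of sizes $1,2,4,\ldots$, the last possibly incomplete. Let $\bar x_l,\bar y_m$ be the block maxima. Comparing each block with its predecessor gives $\sum2^l\bar x_l^2\le3$, and similarly for $y$. Hence

$$x^{\rm T}Hy\le\rho\sum_{l,m}(2^{l/2}\bar x_l)(2^{m/2}\bar y_m)2^{-|l-m|/4}\le C\rho.\qquad\square$$

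*Proof of Theorem 3.* For a pattern $W$,

$$\sum_z\langle\hat G_z,W_z\rangle-\langle G,W\rangle=\sum_z\langle H'_z,W_z\rangle+\sum_z\{\langle H_z,W_z\rangle+\langle G_z,W_z-W\rangle\}.$$

By Lemma 6(i) and $N_0\le2s\mu(W)$, the first sum on the right is at most $CR\mu(W)$ in modulus. We bound the second on three ranges, using (5) and Lemmas 4–6.

Levels with $x_z\ge s^{1/2}$ contribute at most $CN_0\sum\delta_z\le Cs^{1/2+a}K^2r_2\mu(W)$.

Levels with $x_z<s^{-1/2}$ contribute at most $CN_0\sum\rho_z\le Cs^{1-a}K^2r_2\mu(W)$.

At an intermediate level $x_z(N_0p_2)^{1/2}\ge1$, so rounding changes $N$ by a factor of at most two. That level contributes at most

$$C\delta_z(N_0N)^{1/2}+C\rho_zN_0(p_2/N)^{1/2}\le C(\rho_z\delta_z)^{1/2}N_0^{3/4}p_2^{1/4}\le Cs^{3/4}x_z^{2a-1/2}K^2r_2\mu(W).$$

The sum of $x_z^{2a-1/2}$ over these levels is at most $Cs^{|a-1/4|}$ if $a\ne1/4$. If $a=1/4$, that is $\alpha=1/2$, it is at most $C\log(2s)$, and we include this factor in the last term of $R$.

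The criterion in (6) is therefore at most $CR$ at $G'=G$. So $|\langle\tilde G-G,W\rangle|\le CR\mu(W)$ for every pattern. Fix $W$, and apply this bound to the signs of $\tilde G-G$ on the part of the support of $W$ inside $V_1\times V_2$. The matrix of absolute values of $W\circ(\tilde G-G)$ then satisfies Lemma 7 with $\rho=CR$. Thus $\|\tilde G-G\|_*\le CR$.

Finally, $\hat\Theta^{(3)}-\Theta$ has at most $2s$ non-zero entries in each row and column. By the definition of $\hat\Theta^{(3)}$ and Lemma 4,

$$\|\hat\Theta^{(3)}-\Theta\|\le\|\hat\Theta^{(3)}-\Theta\|_*\le2\|2A-\tilde G-\Theta\|_*\le CR.\qquad\square$$

### A·4. *Proof of Theorem 4*

We construct processes $X^*$ and put $X=(2/K)^{1/2}X^*$, so that $\Theta=K\Theta^*/2$. The data are equivalent to measurements of $X^*$ with error variance $\sigma_*^2=K\sigma^2/2$. Below, $c_0$ is a small constant. Constants $C$ and those implicit in $\asymp$ do not depend on it, although the leading constant in $P$ may.

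Let $\vartheta(u)=\min(1,K^{1/2}|u-u_0|^\alpha)$. Call a smooth vector or matrix function $F$ *$y$-regular* if

$$\|F^{(k)}(u)\|\le y\,\vartheta(u)|u-u_0|^{-k}\qquad(1\le k\le\beta+1).$$

Each $X_j^*(u)$ will be a linear combination of independent standard normal variables. It will have variance at most two and a $Cc_0$-regular coefficient vector. Then $\mathrm{var}\{X_j(u)\}\le4\le L^2$, and $\|X_j^{(k)}(u)\|_{L_2}\le Cc_0|u-u_0|^{\alpha-k}$ for $1\le k\le\beta+1$. Integrating the bound for $k=\beta+1$ shows that Condition 2 holds for small $c_0$.

**LEMMA 8.** *Let $1\le v_1,v_2\le s$ and*

$$b_*=\max\{r_0,\ K^{1/2}v_2^{a-1/2}r_1,\ K(v_1/v_2)^{1/2-a}r_2\}.$$

*Speak of Case 0, 1 or 2 according to which term is largest. There are smooth vector functions $\phi,\psi$, constant in Case 0, with the following properties. Here $b=\phi^{\rm T}\psi$ and $b_0=b(u_0)$.*

*(a) The function $\phi$ is $Cc_0v_1^{1/2}$-regular and $\psi$ is $Cc_0v_2^{-1/2}$-regular. Also $|\phi|\le Cc_0$, and $\phi=\phi(u_0)$ on the support of $\psi$.*

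*(b) We have $0\le b\le b_0\asymp c_0^2b_*\le Pn^{-a}$, and $|\psi^{(k)}(u)|\le Pb_0|u-u_0|^{-k}$ for $0\le k\le\beta+1$.*

*(c) For one subject with times $U_{jt}$, put $w_j=|\psi|^2$ in Case 0 and $w_j=\sigma_*^{-2}\sum_t|\psi(U_{jt})|^2$ otherwise. Then $nEw_j\le P$. Moreover $w_j\le Pb_0^2$, surely in Cases 0 and 2, and with probability at least $1-(np)^{-2}$ in Case 1.*

*(d) In Cases 0 and 1, $nEw_j\le Cc_0^2\Lambda$. In Case 2, for independent times $U,U'$,*

$$nT^2\sigma_*^{-4}E\{\phi(U)^{\rm T}\psi(U')\}^2\le Cc_0^2\Lambda.$$

*Proof.* In Case 0, take $\phi=c_0$ and $\psi=c_0r_0$.

For the other cases, fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[-1/2,1/2]$ and to zero outside $(-1,1)$. Put $\chi_h(u)=K^{1/2}h^\alpha\chi\{(u-u_0)/h\}$. This function is $C$-regular if $K^{1/2}h^\alpha\le1$. Its derivatives vanish unless $h/2<|u-u_0|<h$.

In Case 1, take $\phi=c_0$ and $\psi=c_0v_2^{-1/2}\chi_h$, where $h^{2\alpha+1}=v_2\Lambda/(nT)$. Then $b_0=c_0^2b_*$ and $nEw_j\le Cc_0^2nTh^{2\alpha+1}/v_2=Cc_0^2\Lambda$. Since $b_*^2=K\Lambda/(nTh)\ge r_0^2$, we have $Th\le K$. By Bernstein's inequality, a curve has at most $C(K+\Lambda)$ times in the support of $\psi$, with the probability stated in (c). The remaining claims follow.

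In Case 2, the third term exceeds the second, which forces $T\le P$. Thus $\ell\asymp M_0:=\lceil\gamma\log_2n\rceil$. For $1\le m\le M_0$, define

$$\bar h_m=2^{-m}(Kv_1)^{-1/(2\alpha)},\qquad h_*^{2\alpha+1}=\frac{v_2\Lambda}{v_1nT^2M_0},$$

$$\phi_m=c_0v_1^{1/2}\chi_{\bar h_m},\qquad\psi_m=c_0v_2^{-1/2}\chi_{h_*/\bar h_m}.$$

We have $\phi_m\le c_02^{-\alpha m}$, $\bar h_m\ge1/P$ and $h_*/\bar h_m\le Pn^{-1/(2\alpha+1)}$. Within each of $\phi$ and $\psi$, at most one coordinate has non-zero derivatives at any point. These facts give (a).

Next, $b_0=c_0^2K(v_1/v_2)^{1/2}M_0h_*^\alpha\asymp c_0^2b_*$, and each $\psi_m$ has height at most $Ph_*^\alpha\le Pb_0$. This gives (b). Part (c) follows from $T\le P$ and $nEw_j\le Pn\sum_m(h_*/\bar h_m)^{2\alpha+1}\le P$.

Finally, $\phi_m(u)\psi_m(v)$ has the same height for every $m$. Its supports for indices $m$ and $m'$ overlap in area at most $4h_*2^{-|m-m'|}$. Hence

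$$E\{\phi(U)^{\rm T}\psi(U')\}^2\le Cc_0^4K^2(v_1/v_2)M_0h_*^{2\alpha+1}=Cc_0^4K^2\Lambda/(nT^2),$$

which proves (d). □

In Case 1, we condition the times of every curve on $w_j\le Pb_0^2$. This changes each data distribution by at most $(np)^{-1}$ in total variation. It preserves independence of the times across curves and does not increase $Ew_j$. We may therefore assume that this bound always holds.

Let $\Phi_j$ and $\Psi_j$ be the matrices with rows $\phi(U_{jt})^{\rm T}$ and $\psi(U_{jt})^{\rm T}$. Below, $\Omega_j$ is the covariance matrix of the measurements of node $j$, given the times, under a reference law with $\mathrm{var}\{X_j^*(u)\}=1$. We have $\Omega_j\succeq\sigma_*^2I$, and in Case 0 also $\Omega_j\succeq11^{\rm T}$. In every case, therefore,

$$\|\Omega_j^{-1/2}\Psi_j\|_F^2\le w_j.\tag{A11}$$

The same bound holds with $\psi$ replaced by a scalar function that is bounded in modulus by $|\psi|$ and is constant in Case 0.

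*First construction.* Take $v_1=d_1$ and $v_2=1$ in Lemma 8, for an integer $d_1$. Let $d\ge d_1$ be an integer with $db_0\to0$. Put $V_0=\{1,\dots,d_1\}$, and let $S$ be a set of $d$ other nodes. With independent standard normal variables $\xi_j$ and an independent standard normal vector $\eta$, define

$$X_j^*(u)=\xi_j+1(j\in V_0)d_1^{-1/2}\phi(u)^{\rm T}\eta+1(j\in S)\psi(u)^{\rm T}\eta.$$

Condition 2 holds by Lemma 8(a).

Let $x,y$ be the indicators of $V_0,S$, normalized to unit length. The covariance of $X^*(u)$ is the identity on their orthogonal complement. On their span it is

$$\begin{pmatrix}1+|\phi|^2&d^{1/2}b\\ d^{1/2}b&1+d|\psi|^2\end{pmatrix}\succeq I.$$

Since $|\psi|^2\le Pb_0^2\le b_0$, the determinant lies in $[1,4]$. Inverting gives

$$\Theta^*=I-\theta_1xx^{\rm T}-\theta_2(xy^{\rm T}+yx^{\rm T})-\theta_3yy^{\rm T},\tag{A12}$$

where $0\le\theta_1\le|\phi|^2$, $d^{1/2}b/4\le\theta_2\le d^{1/2}b$ and $0\le\theta_3\le db_0$. These coefficients do not depend on $S$. In particular $\sup_u\|\Theta(u)\|_1<K$.

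**LEMMA 9.** *In the first construction there is a family of sets $S$, with pairwise symmetric differences at least $d/2$, over which every estimator of $S$ has worst-case error probability at least $1/2$.*

*Proof.* Since $b_0\ge c\,c_0^2r_0$ and $db_0\to0$, we have $d\le p^{1/2}$ for large $n$. For $p'\ge4d$, a set of size $p'$ has a family of $d$-subsets with symmetric differences at least $d/2$ and log-cardinality at least $(d/5)\log(p'/d)$ (Massart, 2007, Lemma 4.10). With $p'=p-d_1$, this is at least $cd\Lambda$.

Use the law with $S=\emptyset$ as reference, and condition on the times of one subject. Let $\Omega$ be the reference covariance of all measurements on $V_0$, and let $\Phi$ stack the matrices $d_1^{-1/2}\Phi_j$ for $j\in V_0$. After whitening by the reference covariance, the covariance under $S$ is $I+\Delta$. The block of $\Delta$ between $V_0$ and $k\in S$ is

$$Q_k=\Omega^{-1/2}\Phi\Psi_k^{\rm T}\Omega_k^{-1/2}.$$

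The only other non-zero block, apart from transposes, is on $S\times S$. By (A11), it has Frobenius norm at most $\sum_{k\in S}w_k\le Pdb_0^2\le Pn^{-a}$.

Since $\Omega\succeq\Phi\Phi^{\rm T}$, we have $\|Q_k\|_F^2\le w_k$. Also $\|Q_k\|_F^2\le\sigma_*^{-4}\|\Phi\Psi_k^{\rm T}\|_F^2$. Lemma 8(d) gives $nE\|Q_k\|_F^2\le Cc_0^2\Lambda$ in all three cases. As $\|\Delta\|\le1/2$, the Kullback–Leibler divergence of the full sample from the reference law is at most

$$nE\|\Delta\|_F^2\le Cc_0^2d\Lambda+Pn^{-a}d\,nEw_k\le Cc_0^2d\Lambda.$$

Fano's inequality proves the claim for small $c_0$. □

*Second construction.* Let $q=0$, $d=\lfloor s/2\rfloor$ and $m_0=\lceil p^{1/8}\rceil$. Take $v_1=1$ and $v_2=d$ in Lemma 8. Form $d$ left groups and $d$ right groups, each of $m_0$ vertices. Join every left group to every right group by an independent uniform perfect matching. Place the resulting $d$-regular bipartite graph in $\{1,\dots,p\}$ by a uniform random injection.

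Let $S$ now be its adjacency matrix, and put $\bar S=S/d$. Then $\|S\|=\|S\|_1=d$. Define

$$F=(I-2bS)^{-1}-I-2bS-|\psi|^2S^2,\qquad g_0=(1-|\phi|^2)^{1/2},\qquad g=(g_0^2I+F)^{1/2}.$$

With independent $N(0,I_p)$ vectors $\xi,\eta_m$, put

$$X^*(u)=g(u)\xi+\sum_m\{\phi_m(u)I+\psi_m(u)S\}\eta_m.$$

Its covariance is exactly $\{I-2b(u)S\}^{-1}$. Thus $\Theta(u)=K\{I-2b(u)S\}/2$ satisfies (2).

We check Condition 2. Since $b=\phi(u_0)^{\rm T}\psi$, the matrix $F$ is a function of $d\psi$ that vanishes to second order at zero. Its derivatives near zero are bounded independently of dimension, because $\|\bar S\|=1$. By the chain rule, each term of $F^{(k)}$ is bounded by $C$ times a product of at least two of $|d\psi|,|d\psi'|,\ldots$, one of which is a derivative. Lemma 8(a) and (b) show that $F$ is $Pn^{-a}$-regular.

The function $|\phi|^2$ is $Cc_0$-regular. The matrix square root has dimension-free derivative bounds near $I$, by its power series. Since $\vartheta\le1$, the chain rule shows that $g$ is $Cc_0$-regular. Each row of $S$ has Euclidean norm at most $d^{1/2}$, so the remaining coefficients are also $Cc_0$-regular. The law therefore belongs to $\mathcal F_0$. The same is true for $S=0$, which we use as reference.

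**LEMMA 10.** *In the second construction, the chi-squared divergence of the mixture over $S$ from the reference law tends to zero.*

*Proof.* We first expand the covariance. Replace $\bar S$ in the formula for $g$ by a complex number of modulus at most two. The resulting function is analytic and differs from $g_0$ by at most $Cd^2|\psi(u)|^2$. Cauchy's estimate gives

$$g(u)=g_0(u)I+\sum_{k\ge2}f_k(u)\bar S^k,\qquad|f_k(u)|\le C2^{-k}d^2|\psi(u)|^2\le Pn^{-a}2^{-k}|\psi(u)|.$$

The covariance kernel under $S$, minus the reference kernel, is

$$S\{\phi(u)^{\rm T}\psi(v)+\psi(u)^{\rm T}\phi(v)\}+S^2\psi(u)^{\rm T}\psi(v)+g(u)g(v)-g_0(u)g_0(v)I.$$

Under the reference law the nodes are independent. Whitening by $\Omega_j^{-1/2}$ leaves both $\Phi_j$ and the vector $\{g_0(U_{jt})\}_t$ with operator norm at most one. Let $I+\Delta$ be the whitened covariance of one subject, given the times. By (A11), the blocks of $\Delta$ are $\Delta_{jk}=S_{jk}Q_{jk}+\Delta^{(2)}_{jk}$, where

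$$Q_{jk}=\Omega_j^{-1/2}(\Phi_j\Psi_k^{\rm T}+\Psi_j\Phi_k^{\rm T})\Omega_k^{-1/2},$$

$$\|Q_{jk}\|_F\le w_j^{1/2}+w_k^{1/2},\qquad\|\Delta_{jk}^{(2)}\|_F\le Pn^{-a}\Upsilon_{jk}(w_j^{1/2}+w_k^{1/2}).\tag{A13}$$

Here $\Upsilon=\sum_{k\ge2}k2^{-k}\bar S^k$ is symmetric and non-negative, has row sums at most two, and is supported on the placed vertices. Summing block norms along rows gives $\|\Delta\|\le Pn^{-a}$. As in Lemma 9, $nE\|Q_{jk}\|_F^2\le Cc_0^2\Lambda$ for $j\neq k$.

Next take an independent copy $S'$, with matrix $\Delta'$. Let $O$ be the set of vertices used by both placements, and put $w_O=\sum_{j\in O}w_j$. Given the times, the reference expectation of the product of the two one-subject likelihood ratios is the Gaussian integral $\det(I-\Delta\Delta')^{-1/2}$. Its logarithm is

$$\frac12\sum_{k\ge1}\frac1k\mathrm{tr}\{(\Delta_O\Delta'_O)^k\},$$

where the subscript denotes restriction to the blocks indexed by $O$.

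By (A13), $\|\Delta_O\|_F^2\le Pw_O$ and $\|\Delta_O^{(2)}\|_F^2\le Pn^{-2a}w_O$, and likewise for $\Delta'$. The terms with $k\ge2$ total at most $\|\Delta_O\Delta_O'\|_F^2\le Pn^{-2a}w_O$. Applying the Cauchy–Schwarz inequality to the remainders in the term $k=1$ gives

$$-\tfrac12\log\det(I-\Delta\Delta')\le\sum_{\{j,k\}\in S\cap S'}\|Q_{jk}\|_F^2+Pn^{-a}w_O,\tag{A14}$$

where $S\cap S'$ denotes the set of common edges.

We now integrate over the times. A $d$-regular bipartite graph splits into $d$ matchings. The right side of (A14) is therefore a total of $d+1$ sums, each having independent non-negative terms bounded by $Pn^{-2a}\le1/(d+1)$. Apply Hölder's inequality with equal exponents, and use $Ee^\zeta\le\exp(2E\zeta)$ for $0\le\zeta\le1$. For $n$ subjects and small $c_0$, Lemma 8(c) and $\Lambda\le3\log p$ give

$$\{E\det(I-\Delta\Delta')^{-1/2}\}^n\le\exp(Cc_0^2\Lambda|S\cap S'|+Pn^{-a}|O|)\le p^{|S\cap S'|/16}e^{|O|}.$$

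It remains to average over the graphs. Fix $S'$ and the placement of $S$. Any $k$ specified edges all belong to $S$ with probability at most $(e/m_0)^k$. This follows from the independence of the matchings and the inequality $m_0!/(m_0-k)!\ge(m_0/e)^k$ for $k\le m_0$. At most $d|O|$ edges of $S'$ lie within $O$. Expanding over subsets of these edges gives

$$E\,p^{|S\cap S'|/16}\le(1+ep^{1/16}/m_0)^{d|O|}\le e^{|O|},$$

because $d\le p^\gamma$ with $\gamma<1/16$.

Similarly, $k$ specified vertices are all used by the placement with probability at most $(2dm_0/p)^k$. Therefore

$$1+\chi^2\le Ee^{2|O|}\le\exp\{e^2(2dm_0)^2/p\}\to1.\qquad\square$$

*Proof of Theorem 4.* Fix $c_0$ as required above, and let constants now depend on it.

For (i), use the first construction with $d_1=1$, so that $Kb_0\asymp r_K$. Take $d=\lfloor s/\{2(Kb_0)^q\}\rfloor$. Condition 3 gives $d\ge1$ and $db_0\le sb_0^{1-q}\to0$. By (A12), each row of $\Theta(u)$ has a diagonal entry at most $K$, and at most $d$ other non-zero entries, each of modulus at most $Kb_0$. So (2) holds.

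For two sets in the family of Lemma 9, the first columns of $\Theta(u_0)$ differ in $\ell_1$ norm by at least $dKb_0/16\ge cs\,r_K^{1-q}$. An estimator with less than half this error would identify $S$. Lemma 9 proves (i).

For (ii), first use the same construction with $d_1=d=\lfloor s/2\rfloor$. Rows then have at most $2d\le s$ non-zero entries. For two sets $S,S'$ in the family, consider the block of the difference of the precision matrices at $u_0$ indexed by $V_0\times(S\triangle S')$. It has rank one, and its entries have modulus at least $Kb_0/(8d^{1/2})$. Its operator norm is at least

$$cKb_0d^{1/2}\ge cs^{1-a}K^2r_2.$$

Lemma 9 gives a lower bound of this order.

In the second construction, every alternative differs from the reference precision matrix at $u_0$, in operator norm, by exactly

$$Kdb_0\asymp sKr_0+s^{1/2+a}(K^{3/2}r_1+K^2r_2).$$

By Lemma 10, the two error probabilities of any test between the reference law and the mixture sum to at least $1-o(1)$. Every estimator therefore incurs half this error, with probability at least $1/2-o(1)$, under some law in $\mathcal F_0$.

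The larger of the two lower bounds is of order $R$. Removing the conditioning in Case 1 changes probabilities by $o(1)$, which completes the proof. □
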